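# Local minimax rates for testing calibration, and the price of adapting to them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration test is applied to one classifier at a time, but its known optimality guarantees are worst-case. Lee, Huang, Hassani and Dobriban showed that their test T-Cal detects $s$-Hölder mis-calibration of a $K$-class predictor at the minimax rate $n^{-2s/(4s+K-1)}$ when the predictions have a density bounded above and below. They asked for local rates. We determine, up to constants, the smallest detectable $\ell_p$ calibration error for *every* distribution of the predictions, for all $n$, $K$, $s>0$ and $p\in[1,2]$. It depends on how the predictions cluster and on how confident they are, and it can be as small as $1/n$.

We then ask whether one test can attain all these rates. For the $\ell_1$ error and $s\le1$, this is possible up to logarithms if and only if $s\ge\max\{1/3,(K-1)/4\}$. Below this threshold we find the exact exponent of the unavoidable loss. For Lipschitz mis-calibration the loss is $n^{(K-5)_+/(8K)}$. A tuning-free test attains the exponent, which is always below $1/8$, whereas T-Cal can lose a factor of nearly $n^{1/2}$.

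## 1 Introduction

Probabilistic classifiers are useful to the extent that their probabilities can be believed. A classifier with prediction $Z$ and one-hot label $Y$ is *calibrated* if $\mathbb E[Y\mid Z]=Z$. Lee et al. (2023) treat the verification of this property from $n$ examples as a testing problem. They prove that T-Cal, a debiased statistic computed on equal-volume bins, is minimax optimal against Hölder mis-calibration.

Their lower bound uses predictions spread uniformly over the simplex, and their upper bound assumes nearly uniform predictions. An accurate classifier is very different, since most of its predictions lie near a vertex. The minimax theorem does not say how much better one can do for such a classifier. Finding local rates is the fourth open problem in their conclusion.

We solve this problem. Our contributions are the following.

- For every distribution $\mu$ of the predictions, we give a test (Theorem 2) and a lower bound (Theorem 6) that match up to constants independent of $\mu$ and $n$. No regularity of $\mu$ is assumed.
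- We show that T-Cal can miss the local rate by a factor $\sqrt{n/\log n}$, already for two classes (Proposition 3).
- We prove that every test that does not know $\mu$ misses the local $\ell_1$ rate, for some $\mu$, by a factor of order $n^\gamma$ (Theorem 7), where
$$
\gamma=\frac{(\kappa-2)_+}{8\kappa+4},\qquad \kappa=\frac{K-1}{s}\max\Big\{\frac12,\,1-s\Big\}.\tag{1}
$$
- For $s\le1$, a stratified test attains this factor up to logarithms without knowing $\mu$ or $s$ (Theorem 8).

There are two main takeaways.

- **Bins should depend on confidence as well as on mass.** Take two classes, Lipschitz mis-calibration, the $\ell_1$ error and a prediction density $\pi$. The bins of our optimal test have width proportional to $\pi(z)^{-1/4}\min(z,1-z)^{1/2}$, which is neither equal-width nor equal-mass binning.
- **Knowing the distribution of the predictions can be worth a polynomial factor.** With two classes this starts below $s=1/3$, although T-Cal's bins outnumber the data only below $s=1/4$. Confident predictions cause the difference.

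### 1.1 Related Works

**Testing Calibration.** Our starting point is Lee et al. (2023), whose rate is that of Ingster (1987) in dimension $K-1$. Kipnis (2026) derives a binning rule from sharp constants for uniformity testing. Chatterjee and Barber (2026) give consistent tests based on neighbouring predictions. For binary regression with unknown design, Mukherjee and Sen (2018) and Aronow and Lopatto (2026) obtain worst-case guarantees over classes of design densities. To our knowledge, the rate for a given prediction distribution has not been characterized.

**Local Minimax Testing.** The closest results are those of Valiant and Valiant (2017) for multinomials, and of Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) for Hölder densities. The last work covers $L_p$ distances with $p\in[1,2]$, under an extra restriction on the densities when $s>1$. We borrow from this line the division into a bulk and a tail, variable bin widths, and weighted chi-squared statistics. Its results do not apply here, because mis-calibration perturbs the joint law by a smooth function times an arbitrary, possibly singular, measure. Bandwidths defined by the mass of balls appear in regression estimation (Gaïffas, 2009). The Hellinger modulus is due to Donoho and Liu (1991).

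**Closeness Testing.** Hiding a signal among heavy symbols is the standard lower bound device for comparing two discrete distributions (Batu et al., 2013; Chan et al., 2014). Diakonikolas and Kane (2016) group symbols by their observed frequencies. We use both ideas in Section 6. Acharya et al. (2012) and Lam-Weil et al. (2022) compare closeness tests with better-informed tests. The exponent (1) comes from the interaction of this hiding effect with smoothness and with the vanishing label noise near the vertices.

### 1.2 Notations

We write $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ for the Euclidean, $\ell_1$ and maximum norms on $\mathbb R^K$. The simplex is $\Delta$, its dimension is $d=K-1$, and its vertices are $e_1,\dots,e_K$. Put $B(z,h)=\{x\in\Delta:|x-z|\le h\}$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(s,L,K,p,\alpha,\beta)$. Throughout, $n\ge2$, $K\ge2$ and $1\le p\le2$.

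## 2 Definitions and Setup

The prediction $Z$ has law $\mu$, an arbitrary Borel probability measure on $\Delta$. The *residual* is $r(z)=\mathbb E[Y\mid Z=z]-z$. We observe $n$ independent copies of $(Z,Y)$ and write $P_{\mu,r}$ for the corresponding probabilities.

**Expected Calibration Error.** The $\ell_p$-ECE is $\|r\|_\mu=(\int\sum_k|r_k|^p\,d\mu)^{1/p}$.

**Hölder Continuity.** We use the class of Lee et al. Let $\mathcal R$ consist of the maps $r$ with $z+r(z)\in\Delta$ on $\Delta$ whose coordinates are $(s,L)$-Hölder. This means that their derivatives of order $\lceil s\rceil-1$ in $(z_1,\dots,z_d)$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The set $\mathcal R$ is convex and contains $0$.

**Hypothesis Testing.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Phi_n$ be the set of possibly randomized tests $\xi$ with $P_{\mu,0}(\xi=1)\le\alpha$ for all $\mu$. Define
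$$
\varepsilon_n(\xi,\mu)=\sup\{\|r\|_\mu:\ r\in\mathcal R,\ P_{\mu,r}(\xi=0)>\beta\}.
$$

**Goal.** We seek the *local rate* and the *price of adaptation*,
$$
\varepsilon_n^*(\mu)=\inf_{\xi\in\Phi_n}\varepsilon_n(\xi,\mu),\qquad
\mathrm{Price}_n=\inf_{\xi\in\Phi_n}\sup_\mu\frac{\varepsilon_n(\xi,\mu)}{\varepsilon_n^*(\mu)}.
$$

## 3 A Locally Optimal Calibration Test

### 3.1 The Local Rate

Let $\operatorname{top}(z)$ be the first index of a largest coordinate of $z$. The predicted probability of an error is
$$v(z)=1-z_{\operatorname{top}(z)}=\min_k|z-e_k|.$$
For $\theta>0$ and $v(z)>0$, define
$$
\Lambda(h,v)=h^{s(2-p)}\Big(1\wedge\frac{h^s}{v}\Big)^2,\qquad
h_\theta(z)=\sup\big\{h\le v(z):\ n^2\theta^p\,\mu(B(z,h))\,\Lambda(h,v(z))\le1\big\}.\tag{2}
$$
The condition is monotone in $h$, and $h_\theta(z)>0$. Set $h_\theta=0$ at the vertices. Let
$$
g_\theta=h_\theta^{s(p-1)}\,(h_\theta^s\wedge v),\qquad
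\rho_n(\mu)=\inf\Big\{\theta>0:\int g_\theta\,d\mu\le\theta^p\Big\}.
$$
Since $g_\theta$ is non-increasing in $\theta$, the last inequality holds for $\theta>\rho_n$ and fails for $\theta<\rho_n$.

To interpret (2), consider a bump of height $a=h^s$ on a ball $B$ of radius $h$. It can lower the error probability by at most $b=a\wedge v$. A mean-zero random bump adds about $\mu(B)a^{p-1}b$ to $\|r\|_\mu^p$, at a cost of about $n^2\mu(B)^2ab^3/v^2$ in squared Hellinger distance. Condition (2) says that the cost is at most $\theta^{-p}$ times the gain.

We also need the two-point modulus
$$
\omega_n(\mu)=\sup\{\|r\|_\mu:\ r\in\mathcal R,\ nH^2(r)\le1\},\qquad H^2(r)=\int\sum_k\big(\sqrt{z_k+r_k}-\sqrt{z_k}\big)^2d\mu .
$$
This is a parametric term. We check in Section 8.1 that
$$
n^{-1}\lesssim\omega_n\lesssim n^{-1/2},\qquad\text{and for }p=1,\quad \omega_n\asymp\sqrt{\eta/n}+1/n,\quad\text{where }\eta=\int v\,d\mu.\tag{3}
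$$

### 3.2 The Test

Take $\theta=2\max(\rho_n,\omega_n)$. Write $h=h_\theta$, $g=g_\theta$ and $a=h^s$.

**Lemma 1 (Local binning).** *There is a finite Borel partition of $\Delta$ into bins $Q_j$, with centres $x_j$, and vertex cells $\mathcal V_1,\dots,\mathcal V_K$ with the following properties. A subscript $j$ denotes a value at $x_j$, and $m_j=1/(n^2\theta^p\Lambda(h_j,v_j))$.*

1. *On $\mathcal V_k$, we have $|z-e_k|\le20h(z)$.*
2. *On $Q_j$, we have $h(z)\ge h_j/2$ and $|z-x_j|\le\min\{6h(z),v_j/2\}$.*
3. *The bin $Q_j$ contains $B(x_j,h_j)$, and $\mu(B(x_j,h_j))\ge m_j$.*
4. *We have $\mu(Q_j)^2\lesssim(m_j/g_j)\int_{Q_j}g\,d\mu$.*

For a cell $Q$ of positive mass, let $\mu_Q=\mu(\cdot\mid Q)$. Choose boundedly many functions $\phi_l$ vanishing off $Q$, with $\phi_0=1_Q$, such that
$$
\|\phi_l\|_{L^{p'}(\mu_Q)}\le1,\qquad \|q\|_{L^p(\mu_Q)}\le\sum_l\Big|\int q\phi_l\,d\mu_Q\Big|\tag{4}
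$$
for every polynomial $q$ of degree less than $s$. Here $p'\ge2$ is the conjugate exponent. They exist by Auerbach's lemma, which gives a basis of unit vectors with dual functionals of norm one, and the Hahn–Banach theorem. For $s\le1$ we use only $\phi_0$.

Write $\phi_{jl}$ for the functions attached to $Q_j$. Our main statistic is
$$
T=\sum_j\tau_j\sum_lU(\phi_{jl}),\qquad \tau_j=\Big(1\wedge\frac{a_j}{v_j}\Big)^2,\qquad
U(\phi)=\sum_{i\ne i'}\phi(Z_i)\phi(Z_{i'})\langle Y_i-Z_i,Y_{i'}-Z_{i'}\rangle .
$$
The full test adds a bounded number of auxiliary tests for confident predictions. They are defined in Section 8.3.

**Theorem 2 (Local upper bound).** *For every $s>0$ and every $\mu$, there is a test $\xi$ with the following properties.*

1. ***Level.*** *$\xi\in\Phi_n$. In particular, it remains valid if $\mu$ is misspecified.*
2. ***Power.*** *$P_{\mu,r}(\xi=1)\ge1-\beta$ whenever $r\in\mathcal R$ and $\|r\|_\mu\ge C(\rho_n(\mu)+\omega_n(\mu))$.*

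### 3.3 Necessity of Local Weighting

In our notation, T-Cal uses $T^{\rm d}_{m,n}=n^{-1}\sum_QU(1_Q)/N_Q$. The sum runs over the occupied bins among $m^d$ equal-volume bins, and $N_Q$ is the number of predictions in $Q$. These weights ignore the label noise, so a few uncertain predictions can mask many confident ones.

**Proposition 3 (T-Cal is not locally optimal).** *Let $K=2$ and $p=1$, and identify $\Delta$ with $[0,1]$. Let $\mu_n$ put mass $(\log n)/n$ at $1/2$ and the rest at $0$. Then $\varepsilon_n^*(\mu_n)\asymp\sqrt{\log n}/n$.*

*Suppose that $\xi_n\in\Phi_n$ rejects exactly when $T^{\rm d}_{m,n}\ge c_m$ for some $m\ge2$. The thresholds $c_m\le\infty$ may depend on $Z_1,\dots,Z_n$ and on independent randomness. Then $\liminf_n\sqrt n\,\varepsilon_n(\xi_n,\mu_n)>0$.*

This covers T-Cal and adaptive T-Cal, with analytic or resampled thresholds of level $\alpha$.

## 4 Examples

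Theorem 6 below shows that $\rho_n+\omega_n$ is the local rate. We first evaluate it.

**Corollary 4 (Worst-case and asymptotic rates).** *We have $\sup_\mu\varepsilon_n^*(\mu)\asymp n^{-2s/(4s+d)}$. For fixed $\mu$, let $\pi$ be the density of its absolutely continuous part, and put $q=sp/(d+s(4-p))$. Then the lower and upper limits of $n^{2s/(4s+d)}\varepsilon_n^*(\mu)$ are both within constant factors of*
$$
\Big(\int_\Delta\pi(z)^{1-q}\,v(z)^{2q}\,dz\Big)^{1/(p+pq)}.
$$

Thus every singular $\mu$ is strictly easier than the minimax rate. The proof also shows that the bandwidth is asymptotically proportional to $(v^2/\pi)^{1/(d+s(4-p))}$. The formula resembles Zador's theorem in quantization (Graf and Luschgy, 2000).

**Example 5 (Accurate and discrete predictors).** Let $p=1$. Suppose that a fraction $t\ge2/n$ of the predictions is uniform on $\Delta$, and the rest lie at vertices. Replacing $\theta$ by $t\theta$ in (2) gives $\rho_n(\mu)=t\rho_{nt}(\mathrm{Unif})$. Hence
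$$\varepsilon_n^*(\mu)\asymp t\,(nt)^{-2s/(4s+d)},$$
which ranges from the minimax rate down to $1/n$.

If $\mu$ is discrete, then (2) gives $n^2\theta\,\mu\{y\}\,g_\theta(y)^3\le v(y)^2$ at each atom $y$. Therefore
$$
\rho_n(\mu)\le n^{-1/2}\Big(\sum_y\big(v(y)\mu\{y\}\big)^{2/3}\Big)^{3/4}.\tag{5}
$$
This is a confidence-weighted form of the $2/3$-norm of Valiant and Valiant.

## 5 Lower Bounds for Every Prediction Distribution

**Theorem 6 (Local lower bound).** *For every $s>0$ and every $\mu$, we have $\varepsilon_n^*(\mu)\gtrsim\rho_n(\mu)+\omega_n(\mu)$. This holds even for tests that have level $\alpha$ only under $P_{\mu,0}$. Together with Theorem 2,*
$$
\varepsilon_n^*(\mu)\asymp\rho_n(\mu)+\omega_n(\mu).
$$

The proof places bumps at the scales $h_\theta$. Where smoothness permits a bump higher than $v$, symmetric random signs would leave the simplex. There we use rare large increases in the error probability, balanced by frequent small decreases.

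## 6 Adaptation to the Prediction Distribution

The test of Theorem 2 needs $\mu$ for its power. We now consider tests that see only the $n$ examples. In this section $p=1$, and $\gamma,\kappa$ are given by (1).

**Theorem 7 (Lower bound for adaptation).** *For every $s>0$, we have $\mathrm{Price}_n\gtrsim n^\gamma$. This remains true if the supremum is restricted to distributions $\mu$ with a density.*

The matching test groups bins by confidence and by occupancy, and examines each group separately.

**Algorithm (Stratified test $\xi^{\rm str}$).**

1. Reject if the number of misclassified examples exceeds $\sum_iv(Z_i)+(2\sum_iv(Z_i)/\alpha)^{1/2}$.
2. For integers $0\le i,j\le\log^2n$, put $\bar v=2^{-i}$. Divide the shell $\{\bar v/2<v\le\bar v\}$ into bins using the cubic grid of side $2^{-j}$.
3. For each $k\ge1$, let the *stratum* $\mathcal S$ consist of the bins with $2^k\le N_Q<2^{k+1}$. Reject if, for some $(i,j,k)$,
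$$
\sum_{Q\in\mathcal S}U(1_Q)>\bar v\Big(\frac8{\alpha_{ijk}}\sum_{Q\in\mathcal S}N_Q^2\Big)^{1/2},\qquad\alpha_{ijk}=\frac{\alpha}{16(i+1)^2(j+1)^2k^2}.
$$

**Theorem 8 (Adaptive test).** *The stratified test has the following properties.*

1. ***Level.*** *$\xi^{\rm str}\in\Phi_n$.*
2. ***Power.*** *For every $s\le1$ and every $\mu$, we have $\varepsilon_n(\xi^{\rm str},\mu)\lesssim n^\gamma(\log n)^6\,\varepsilon_n^*(\mu)$.*

Hence $\mathrm{Price}_n=n^{\gamma+o(1)}$ for $s\le1$. The exponent vanishes exactly when $s\ge\max\{1/3,d/4\}$. It equals $(1-3s)_+/(8-4s)$ for $K=2$, and $(K-5)_+/(8K)$ for $s=1$.

## 7 Conclusion

We have determined how far the guarantee of T-Cal can be improved for each classifier. For the $\ell_1$-ECE and $s\le1$, we have also determined, up to logarithms, the least worst-case loss of a single test. Three questions remain. For $s>1$, we have no upper bound matching Theorem 7. We have not studied the price of adaptation for $p>1$. Finally, our constants depend on $K$, and we have not tracked this dependence.

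## 8 Appendix: Proofs

### 8.1 Preliminary Facts

**Smoothness.** For $r\in\mathcal R$, let $r_x$ be its Taylor polynomial of degree $\lceil s\rceil-1$ at $x$. For some constant $C_0\ge1$,
$$\|r(z)-r_x(z)\|\le C_0|z-x|^s.\tag{6}$$
Since $r$ is bounded, $r_x$ is bounded on $\Delta$, and so are its coefficients. Thus $r$ is $C$-Lipschitz when $s\ge1$.

**The simplex constraint.** We have $|r_l|\le r_l+2z_l$ and $\sum_lr_l=0$. Hence, for every $k$,
$$\|r(z)\|\le2\sum_{l\ne k}|r_l(z)|\le4(1-z_k)-2r_k(z).\tag{7}$$
If $Y$ is the top class, then $\|Y-Z\|^2\le2v^2$. Otherwise $\|Y-Z\|^2\le2$, and this case has probability $v-r_{\rm top}$. Therefore
$$\mathbb E[\|Y-Z\|^2\mid Z]\le4v+2\|r\|.\tag{8}$$
Under calibration this conditional expectation equals $1-\|Z\|^2\le2v$.

**Pair statistics.** Let $X_1,\dots,X_N$ be i.i.d. vectors with mean $m$ and $\Sigma=\mathbb EX_1X_1^\top$. The sum $\sum_{i\ne i'}\langle X_i,X_{i'}\rangle$ has mean $N(N-1)\|m\|^2$. By the variance formula for U-statistics, its variance is at most
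$$4N^3\|m\|^2\|\Sigma\|_F+2N^2\|\Sigma\|_F^2,\qquad\text{and}\quad\|\Sigma\|_F\le\mathbb E\|X_1\|^2.\tag{9}$$

**Slow variation.** With $c_s=4^{-\max(1,1/s)}$ and $h=h_\theta$ for any $\theta$,
$$|y-x|\le h(x)/2\quad\Longrightarrow\quad h(y)\ge c_sh(x).\tag{10}$$
Indeed, $v(y)\ge v(x)/2$. For $2h(x)/3\le t<h(x)$, we then have $B(y,c_st)\subset B(x,t)$, $c_st\le v(y)$ and $\Lambda(c_st,v(y))\le\Lambda(t,v(x))$.

**The modulus.** Put $\delta_k=\sqrt{z_k+r_k}-\sqrt{z_k}$. Then
$$\delta_k^2\le\min\{|r_k|,r_k^2/z_k\},\qquad |r_k|\le\min\{2|\delta_k|,\ \delta_k^2+2|\delta_k|\sqrt{z_k}\}.$$
The second inequality gives $\omega_n\lesssim n^{-1/2}$. For $p=1$, summing it over the non-top classes and applying Cauchy–Schwarz gives $\|r\|_\mu\le2H^2+4H\sqrt\eta$.

For the lower bounds, one of the residuals $(c/n)(e_k-z)$, $k=1,2$, shows that $\omega_n\gtrsim1/n$. Next, choose $k\ne l$ with $\int z_kz_l\,d\mu\gtrsim\eta$. The residual $tz_kz_l(e_k-e_l)$ has $H^2\le t^2\eta$. Taking $t=c\min\{1,(n\eta)^{-1/2}\}$ completes (3).

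We will also use that $H^2$ is convex, so $H^2(tr)\le tH^2(r)$ for $t\in[0,1]$.

### 8.2 Proof of Lemma 1

Let $\mathcal U=\{h<v/20\}$. For $z\in\mathcal U$, the inequality in (2) fails just above $h(z)$. By right-continuity,
$$n^2\theta^p\,\mu(B(z,h(z)))\,\Lambda(h(z),v(z))\ge1.\tag{11}$$
As $\Lambda\le1$, this ball has mass at least $1/(n^2\theta^p)$. It lies in $\{0<v\le2v(z)\}$, whose mass tends to zero with $v(z)$. So $v$ is bounded away from zero on $\mathcal U$, and by (11) so is $h$.

Choose centres successively. At step $j$, the candidates are the points $x\in\mathcal U$ with $|x-x_i|>2h(x)+2h_i$ for all $i<j$. Pick a candidate $x_j$ whose bandwidth is at most twice the infimum over candidates. The balls $B_j=B(x_j,h_j)$ are disjoint and have mass at least $m_j\ge1/(n^2\theta^p)$, so the process stops.

For $z\in\mathcal U$, let $i(z)$ be the first index $i$ with $|z-x_i|\le2h(z)+2h_i$. Since $z$ was a candidate at that step, $h_i\le2h(z)$. It follows that $|z-x_i|\le6h(z)\le0.3v(z)$, and hence $|z-x_i|\le v_i/2$.

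Let $Q_j$ consist of $B_j$ and the points of $\mathcal U\setminus\bigcup_iB_i$ with $i(z)=j$. Assign each remaining $z$ to $\mathcal V_{\operatorname{top}(z)}$. Properties 1 and 3 are immediate.

For property 2, it remains to show that $h(z)\ge h_j/2$ on $B_j$. If $z\notin\mathcal U$, then $h(z)\ge(v_j-h_j)/20\ge h_j/2$. If $z\in\mathcal U$, then $i=i(z)\le j$, and the case $i=j$ was treated above. When $i<j$, the claim follows from
$$2h_i+2h_j<|x_i-x_j|\le2h(z)+2h_i+h_j.$$

For property 4, let $Q^{(l)}=\{z\in Q_j:2^{l-1}h_j\le h(z)<2^lh_j\}$ for $l\ge0$. By property 2, this set is covered by $C$ balls of radius $2^{l-2}h_j$ centred in it. These radii are below the bandwidths at the centres, so (2) gives $\mu(Q^{(l)})\lesssim m_j2^{-ls(2-p)}$. Also $g\gtrsim2^{ls(p-1)}g_j$ on $Q^{(l)}$. Thus
$$\int_{Q_j}\frac{d\mu}g\lesssim\frac{m_j}{g_j}\sum_{l\ge0}2^{-ls},$$
and Cauchy–Schwarz gives property 4. ∎

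### 8.3 Proof of Theorem 2

**Overview of the proof.** Call a functional $F$ on $\mathcal R$ *detectable* if, for each $\delta>0$, some test separates $r=0$ from $\{F>C_*\}$ with both errors at most $\delta$. Here $C_*$ may depend on $\delta$, but not on $n$ or $\mu$. We exhibit boundedly many detectable functionals and show that $\|r\|_\mu\lesssim\theta$ whenever all of them are bounded. Recall that $\int g\,d\mu\le\theta^p$ and $\omega_n\le\theta$.

We use the following theorem of Le Cam and Birgé (Le Cam, 1986, Section 16.4; Birgé, 1984). Suppose that every member $P'$ of a convex dominated family satisfies $\int(\sqrt{dP}-\sqrt{dP'})^2\ge x$. Then some test of $P$ against the family, based on $n$ observations, has both errors at most $e^{-nx/2}$.

If $\|r\|_\mu>C_*\theta$ with $C_*\ge1$, then $nH^2(r)\ge C_*nH^2(r/C_*)>C_*$. Consequently:

> **(C)** If $F(r)\le\|r\|_\mu$ and the sets $\{F>x\}$ are convex, then $F/\theta$ is detectable.

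**Step 1: the quadratic statistic.** Put
$$A_j^2=\sum_l\Big\|\int\phi_{jl}\,r\,d\mu\Big\|^2,\qquad S(r)=n^2\sum_j\tau_jA_j^2=\theta^{-p}\sum_j\frac{a_j^{p-2}A_j^2}{m_j}.$$
We claim that $\int\phi_{jl}^2\|r\|\,d\mu\lesssim\mu(Q_j)v_j+A_j$. For $s\le1$, integrate (7) with $k=\operatorname{top}(x_j)$. For $s>1$, the Lipschitz property gives $\sup_{Q_j}\|r\|\le A_j/\mu(Q_j)+Cv_j$, while $\int\phi_{jl}^2d\mu\le\mu(Q_j)$ by (4).

Apply (9) to the vector $(\sqrt{\tau_j}\,\phi_{jl}(Z)(Y-Z))_{j,l}$. Its second moment matrix $\Sigma$ is block diagonal in $j$. By (8) and the claim,
$$n^2\|\Sigma\|_F^2\lesssim\sum_jn^2\tau_j^2v_j^2\mu(Q_j)^2+S.$$
The definitions give $n^2\tau_j^2v_j^2m_j/g_j=\theta^{-p}(a_j\wedge v_j)/a_j\le\theta^{-p}$. By property 4, the sum on the right is therefore bounded. Thus $\mathbb ET=(1-1/n)S$ and $\operatorname{Var}T\lesssim(1+S)^{3/2}$. By Chebyshev's inequality, $S$ is detectable.

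**Step 2: the case $s\ge1$.** Here $a\le v$, so $g=a^p$. By (4), (6) and Lemma 1, every cell $Q$ of positive mass satisfies
$$
\int_Q\|r\|^pd\mu\lesssim\int_Qg\,d\mu+\mu(Q)^{1-p}\sum_l\Big\|\int\phi_lr\,d\mu\Big\|^p.\tag{12}
$$
For $Q=Q_j$, the last term is at most a constant times
$$m_j(A_j/m_j)^p\le m_ja_j^p+a_j^{p-2}A_j^2/m_j.$$
As $m_jg_j\lesssim\int_{Q_j}g\,d\mu$, the bins contribute at most $C\theta^p(1+S)$ in total.

For a vertex cell $Q$, the linear functionals $\pm\mu(Q)^{1/p-1}\int\phi_lr_k\,d\mu$ satisfy (C), by Hölder's inequality. If they are $O(\theta)$ and $S$ is bounded, then (12) gives $\|r\|_\mu\lesssim\theta$.

**Step 3: further functionals for $s<1$.** The map $t_k(r)=-r_k(e_k)$ is linear, and $t_k\le\|r(e_k)\|\le2t_k$. Define
$$E_k=\{z:C_0|z-e_k|^s\le t_k/2\},\qquad\Psi_k(r)=t_k\,\mu(E_k)^{1/p}/2.$$
The functional $\Psi_k$ is a non-decreasing function of $t_k$, and $|r_k|\ge t_k/2$ on $E_k$. So it satisfies (C).

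Next, let $w=(a^{p-1}\wedge n\theta^p)1\{a>v\}$ and
$$J(r)=\mathbb E\big[w(Z)1\{Y\ne e_{\operatorname{top}(Z)}\}\big]=\int w\,(v-r_{\rm top})\,d\mu.$$
We have $J(0)\le\int g\,d\mu\le\theta^p$, and the empirical version of $J$ has variance at most $\theta^pJ$. Hence $J/\theta^p$ is detectable.

In Steps 4 and 5, assume that $S$, $J/\theta^p$ and all $\Psi_k/\theta$ are bounded. Put $\tilde g=g+w\|r\|$. By (7), $\int\tilde g\,d\mu\lesssim\theta^p$. Considering $a\le v$ and $a>v$ separately gives
$$(a^{p-1}\wedge n\theta^p)\,(\|r\|\wedge a)\le\tilde g.\tag{13}$$

**Step 4: small residuals.** We show that
$$\int(\|r\|\wedge a)^p\,d\mu\lesssim\theta^p.\tag{14}$$
Outside $O=\{a^{p-1}>c_s^{-s}n\theta^p\}$, this follows from (13). To treat $O$, define the $s$-Hölder function
$$f(z)=\|r(z)\|\wedge\sup_{x\in O}\big(h(x)/2-|z-x|\big)_+^s.$$
On $O$ we have $f\gtrsim\|r\|\wedge a$. By (10), wherever $f>0$ we have $f\lesssim\|r\|\wedge a$ and $a^{p-1}\ge n\theta^p$. So (13) gives $\int f\,d\mu\lesssim1/n$.

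For small $c$, the residuals $cf(z)(e_k-z)$, $k=1,2$, therefore lie in $\mathcal R$ and have $nH^2\le1$. Since $(1-z_1)+(1-z_2)\ge1$, we get $\int f^pd\mu\lesssim\omega_n^p$. This proves (14).

**Step 5: large residuals.** By (14), we may discard all points where $\|r\|\le Ca$. These include $\mathcal V_k\setminus E_k$. On $E_k$ we have $\|r\|\le3t_k$, which contributes at most $C\Psi_k^p$.

Fix a bin and put $y=r(x_j)$. If $\|y\|<2C_0a_j$, then $\|r\|\lesssim a$ on the whole bin. Otherwise, let
$$F=\{z\in Q_j:C_0|z-x_j|^s\le\|y\|/2\}.$$
This set contains $B(x_j,h_j)$, so $\mu(F)\ge m_j$. On $Q_j\setminus F$, both $\|y\|$ and $\|r\|$ are at most $Ca$. It remains to bound the sum of $\mu(F)\|y\|^p$ over bins. We have
$$\tfrac12\mu(F)\|y\|\le\Big\|\int_Fr\,d\mu\Big\|\le A_j+\int_{Q_j\setminus F}\|r\|\,d\mu.$$

If $\mu(F)\|y\|\le4A_j$, then $\mu(F)\|y\|^p\le16a_j^{p-2}A_j^2/m_j$. These terms sum to at most $16\theta^pS$.

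Otherwise $\mu(F)\|y\|\le4\int_{Q_j\setminus F}\|r\|\,d\mu$, and (13) gives
$$\big(\|y\|^{p-1}\wedge n\theta^p\big)\,\mu(F)\|y\|\lesssim\int_{Q_j}\tilde g\,d\mu\lesssim\theta^p.$$
If the minimum equals $n\theta^p$, this yields $1\gtrsim nm_j\|y\|\ge\|y\|^{p-1}/(n\theta^p)$. So the minimum is always of order $\|y\|^{p-1}$, and $\mu(F)\|y\|^p\lesssim\int_{Q_j}\tilde g\,d\mu$. Summing over bins gives $\|r\|_\mu\lesssim\theta$.

**Step 6: the level.** Combine the tests above, with $\delta$ small. The resulting test has type I error at most $\alpha\beta/2$ under $P_{\mu,0}$, and type II error at most $\beta/2$ when $\|r\|_\mu\ge C\theta$. Now suppress rejection whenever the conditional rejection probability under calibration, given $Z_1,\dots,Z_n$, exceeds $\alpha$. The new test lies in $\Phi_n$. By Markov's inequality, suppression has probability at most $\beta/2$ under $\mu$, for every $r$. ∎

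### 8.4 Proof of Theorem 6

**Overview of the proof.** We bound the information carried by a family of disjoint random bumps, and then choose the family by a covering argument.

Put $\delta=(1-\alpha-\beta)/4$. Suppose that a random $r\in\mathcal R$ has $\|r\|_\mu\ge\varepsilon$ with probability at least $1-\delta$, and that the resulting law of the sample is within $2\delta$ of the null in total variation. Then $\varepsilon_n^*(\mu)\ge\varepsilon$. Applying this to the fixed residual $\delta^2r$, where $nH^2(r)\le1$, gives $\varepsilon_n^*\gtrsim\omega_n$.

Fix a smooth $\psi:\mathbb R^K\to[0,1]$ that equals $1$ on $\{|x|\le1/(4K)\}$ and is supported in $\{|x|<1/(2K)\}$.

**Lemma 9 (Random bumps).** *Let $D_j=B(x_j,h_j/(2K))$ be finitely many disjoint balls with $0<h_j\le v_j=v(x_j)$. Let $0<a_j\le h_j^s$, and put*
$$b_j=a_j\wedge v_j,\quad\psi_j=\psi\Big(\frac{\cdot-x_j}{h_j}\Big),\quad\nu_j=\int\psi_j^p\,d\mu,\quad I_j=n\int\psi_j\,d\mu,\quad G=\sum_j\nu_ja_j^{p-1}b_j.$$

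*(a) If $I_ja_jb_j/v_j\le1$ for some $j$, then $\varepsilon_n^*(\mu)\gtrsim a_j\nu_j^{1/p}$.*

*(b) If $\sum_jI_j^2a_jb_j^3/v_j^2\le1$, and $\nu_ja_j^p\le\delta G/8$ whenever $a_j>v_j$, then $\varepsilon_n^*(\mu)\gtrsim G^{1/p}$.*

*Proof.* Let $k$ and $l$ index the largest and second largest coordinates of $x_j$, and put $u_j=e_l-e_k$. On $D_j$ we have $z_k\ge1/(2K)$ and $z_l\ge v_j/(2K)$. Consider
$$r=c\sum_j\zeta_j\psi_ju_j,\qquad\zeta_j\in[-b_j,a_j].$$
For $c\le1/(2K)$, we have $z+r(z)\in\Delta$. Each $\zeta_j\psi_j$ has bounded Hölder constant, and summing over disjoint supports at most doubles it. So $r\in\mathcal R$ for small $c$.

For (a), the single bump $ca_j\psi_ju_j$ has $nH^2\lesssim cI_ja_j(1\wedge a_j/v_j)\le c$. Now use $\varepsilon_n^*\gtrsim\omega_n$.

For (b), take independent $\zeta_j\in\{a_j,-b_j\}$ with mean zero. Then $\mathbb E\zeta_j^2=a_jb_j$, and $X=\sum_j\nu_j|\zeta_j|^p$ has mean at least $G/2$. The terms with $a_j\le v_j$ are constant, so $\operatorname{Var}X\le(\delta G/8)\,\mathbb EX$. Hence $\|r\|_\mu^p=2c^pX\ge c^pG/2$ with probability at least $1-\delta$.

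Use a Poisson sample of mean size $\lambda n$, with the constant $\lambda$ so large that its size is below $n$ with probability at most $\delta$. The data in different balls are now independent, and nothing changes outside the balls. We bound the squared Hellinger distance from the null in each ball.

Suppose that $a_j\le v_j$. The chi-squared divergence of the symmetric mixture is $\cosh x-1$, where
$$x=\lambda nc^2a_j^2\int\psi_j^2(z_k^{-1}+z_l^{-1})\,d\mu\lesssim c^2I_ja_j^2/v_j.$$
The squared Hellinger distance is at most $\min(2,\cosh x-1)\le x^2$.

Suppose that $a_j>v_j$, and condition on the predictions in $D_j$. The law of their labels is a polynomial in $t=c\zeta_j$. Its second derivative has $\ell_1$ norm at most $4\sum_{i\ne i'}\psi_j(Z_i)\psi_j(Z_{i'})$, whose expectation is $4\lambda^2I_j^2$. Since $\mathbb Et=0$, Taylor's formula bounds the $L^1$ distance from the null by $2c^2\lambda^2I_j^2a_jb_j$. This also bounds the squared Hellinger distance.

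In both cases the bound is at most $Cc^2I_j^2a_jb_j^3/v_j^2$. Squared Hellinger distance is subadditive over products, so for small $c$ the Poisson samples are within $\delta$ in total variation. The samples of size $n$ are then within $2\delta$. ∎

Now let $\theta<\rho_n$, $h=h_\theta$ and $g=g_\theta$, so that $\int g\,d\mu>\theta^p$. By Vitali's covering lemma, there are countably many disjoint balls $B(x_j,h_j/(20K))$, with $h_j=h(x_j)$, whose fivefold dilations cover $\{v>0\}$.

Let $D_j=B(x_j,h_j/(2K))$. By (10), $g\lesssim g_j$ on $D_j$, and intersecting balls $D_i,D_j$ have comparable radii. Each $D_j$ thus meets boundedly many others, so the family splits into boundedly many disjoint families. Since $\psi_j=1$ on the fivefold dilation, some finite disjoint family satisfies
$$\sum_j\nu_jg_j\ge c_1\theta^p,\qquad\text{with a constant }c_1\le1/2.$$

Cauchy–Schwarz gives $I_j^2\le n^2\mu(D_j)\nu_j$. Hence, by (2), every choice of $a_j\le h_j^s$ satisfies
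$$(I_ja_jb_j/v_j)^2\le\nu_ja_j^p/\theta^p.\tag{15}$$

Put $c_2=\delta c_1/8$. If $\nu_jh_j^{sp}>c_2\theta^p$ for some $j$, choose $a_j$ with $\nu_ja_j^p=c_2\theta^p$ and apply Lemma 9(a).

Otherwise, take $a_j=h_j^s$ for all $j$, and pass to a subfamily with $c_1\theta^p\le G\le2c_1\theta^p$. By (15), $\sum_jI_j^2a_jb_j^3/v_j^2\le G/\theta^p\le1$, so Lemma 9(b) applies. In both cases $\varepsilon_n^*\gtrsim\theta$. ∎

### 8.5 Proofs of Proposition 3 and Corollary 4

*Proposition 3.* The local rate follows from (3), (5) and Theorem 6.

For all $m\ge2$, the points $0$ and $1/2$ lie in different bins. So $T^{\rm d}_{m,n}$ does not depend on $m$, and $\xi_n$ compares one statistic with one threshold. Consider the alternative $P(Y=1\mid Z=z)=z+t_n(1-2z)$ with $0<t_n=o(n^{-1/2})$. Its ECE is of order $t_n$.

Couple this alternative with the null by using the same predictions, thresholds and labels at $1/2$. The bin at $0$ contributes nothing to $nT^{\rm d}_{m,n}$ under the null. Under the alternative it contributes a nonnegative amount with mean $O(nt_n^2)=o(1)$. Given the predictions and thresholds, the contribution of the bin at $1/2$ converges in law to a multiple of $\chi_1^2-1$, which is continuous. So the two decisions agree with probability $1-o(1)$, and the power is at most $\alpha+o(1)$. This holds for every such sequence $t_n$, which proves the claim. ∎

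*Corollary 4.* Put $N=n^2\theta^p$. Cover $\{h_\theta>t\}$ by $Ct^{-d}$ balls of radius $t$ centred in this set. Since $\Lambda(t,v)\ge t^{s(4-p)}$, (2) gives
$$\mu\{h_\theta>t\}\lesssim t^{-d-s(4-p)}/N.$$
As $g_\theta\le h_\theta^{sp}$, we obtain $\mu\{N^qg_\theta>x\}\lesssim x^{-1/q}$, where $q<1$. Thus $\int g_\theta\,d\mu\lesssim N^{-q}$. This gives $\rho_n\lesssim n^{-2s/(4s+d)}$ for every $\mu$.

The same tail bound shows that $N^qg_\theta$ is uniformly integrable. By the differentiation theorem for measures, $\mu(B(z,t))/t^d$ tends to $c_K\pi(z)$ almost everywhere for the absolutely continuous part, and to infinity almost everywhere for the singular part. As $N\to\infty$, (2) shows that $N^qg_\theta$ tends to $(v^2/(c_K\pi))^q$ and to $0$, respectively.

For $\theta=xn^{-2s/(4s+d)}$, it follows that
$$\theta^{-p}\int g_\theta\,d\mu\longrightarrow x^{-p-pq}\,c_K^{-q}\int\pi^{1-q}v^{2q}\,dz.$$
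This identifies the limit of $n^{2s/(4s+d)}\rho_n$, and $\omega_n$ is negligible by (3). The uniform distribution gives the worst-case lower bound. ∎

### 8.6 Proof of Theorem 7

**Overview of the proof.** We mix frequent calibrated predictions with rare mis-calibrated ones. A test that knows $\mu$ can tell them apart. A test that does not know $\mu$ cannot tell which of the repeated predictions carry the signal.

Since $\mathrm{Price}_n\ge1$, we may assume that $\kappa>2$ and $n$ is large. Put $\Gamma=n^\gamma$ and $u_*=n^{-5/(4\kappa+2)}$. Then
$$u_*^{-\kappa}=n\Gamma^2,\qquad nu_*^2=\Gamma^8,\qquad u_*^{\kappa-2}=\Gamma^{-10}.\tag{16}$$
Let $(\bar v,a)=(1,\sqrt{u_*})$ if $s\ge1/2$, and $(\bar v,a)=(u_*,u_*)$ otherwise. In both cases $a^2/\bar v=u_*$.

Put $h=a^{1/s}/(8K)$. The region $\{z:\bar v/(8K)\le z_l\le\bar v/(4K)\text{ for }l\ge2\}$ contains $M\asymp(\bar v/h)^d\asymp n\Gamma^2$ sites that are $h$-separated. Let $\psi_j$ be the bumps of Lemma 9 at these sites, with $h_j=h$.

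Independently, declare each site *heavy* with probability $2n/M$, and *light* otherwise. Give heavy sites weight $1$ and light sites weight $w=\Gamma^{-3}$. Normalize the weights to obtain $\mu$. Under the null, $r=0$. Under the alternative,
$$r=ca\sum_{j\text{ light}}\sigma_j\psi_j\,(e_2-e_1),$$
with independent random signs $\sigma_j$. For small $c$, this lies in $\mathcal R$.

With probability $1-o(1)$, the number of heavy sites and the total weight both lie in $[3n/2,3n]$. On this event, $\|r\|_\mu\asymp aMw/n\asymp a/\Gamma$. Also $Mw^{2/3}\asymp n$, so (3), (5) and Theorem 2 give
$$\varepsilon_n^*(\mu)\lesssim\bar v^{1/2}n^{-1/4}=a/\Gamma^2.$$
Thus $\|r\|_\mu\ge c'\Gamma\varepsilon_n^*(\mu)$.

At each site, draw a Poisson number of examples with mean equal to its weight. The sites are independent under both mixtures. Given $N$ examples at a light site $z$, the chi-squared divergence of their labels from the null is
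$$\tfrac12\big[(1+x)^N+(1-x)^N\big]-1,\qquad x=c^2a^2(z_1^{-1}+z_2^{-1})\lesssim c^2u_*.$$
This vanishes for $N\le1$ and is at most $2^Nx^2$ in general. Bound the null mixture from below by its heavy component. The divergence at one site is then at most
$$\sum_{N\ge2}\frac{(w^N/N!)^2}{(2n/M)e^{-1}/N!}\,2^Nx^2\lesssim\frac{Mw^4x^2}n.$$
By (16), these divergences sum to at most $Cc^4M^2w^4u_*^2/n\lesssim c^4$. For small $c$, the two mixtures are within $\delta=(1-\alpha-\beta)/4$ in total variation.

With probability $1-o(1)$ there are at least $n$ examples. A randomly ordered subsample of size $n$ is i.i.d. given $(\mu,r)$. Any $\xi\in\Phi_n$ applied to it rejects with probability at most $\alpha+\delta+o(1)<1-\beta$ under the alternative mixture. Hence $\varepsilon_n(\xi,\mu)\ge c'\Gamma\varepsilon_n^*(\mu)$ for some $\mu$.

To obtain densities, spread each site uniformly over a ball of very small radius $\varrho$. This replaces $x$ by its average over the ball, and adds at most $(2\varrho)^s$ to the bound on $g_\theta$ behind (5). All estimates persist. ∎

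### 8.7 Proof of Theorem 8

**Overview of the proof.** We locate the signal at one confidence level, one amplitude and one bin mass. Lemma 9 then limits how many other bins can add noise to that stratum, since too many would raise the local rate itself.

**Level.** Condition on the predictions. Under calibration, the error count has mean $\sum_iv(Z_i)$ and variance at most this sum. Each stratum statistic has mean zero and variance at most $8\bar v^2\sum_{\mathcal S}N_Q^2$. Apply Chebyshev's inequality, noting that $\sum\alpha_{ijk}\le\alpha/2$.

**Power.** Write $\theta=\varepsilon_n^*(\mu)$, $\ell=\log n$, $\Gamma=n^\gamma$ and $\lambda=\Gamma\ell^3$. Suppose that $\|r\|_\mu\ge\Gamma\ell^6\theta$. We show that the power is $1-o(1)$, uniformly in $\mu$ and $r$. Bounded $n$ is covered by enlarging the constant, because $\theta\gtrsim1/n$.

**Step 1: locating the signal.** Let $e=-\int r_{\rm top}\,d\mu$. The error count minus $\sum_iv(Z_i)$ has mean $ne$ and variance at most $n(2\eta+e)$. Its threshold is $O_P(\sqrt{n\eta})$, and $n\theta\gtrsim\sqrt{n\eta}+1$ by (3). So if $e\ge\|r\|_\mu/4$, the first test rejects with probability $1-o(1)$.

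Otherwise, use
$$\|r\|_1\le-2r_{\rm top}+4\sum_{l\ne\rm top}(r_l)_-\le-2r_{\rm top}+4(v\wedge\|r\|_1)$$
to obtain $\int(v\wedge\|r\|)\,d\mu\gtrsim\|r\|_\mu$. Values of the integrand below $1/n$ are negligible. So there are dyadic numbers $1/(2n)\le a\le\bar v\le1$ such that
$$E=\{\bar v/2<v\le\bar v,\ \|r\|\ge a\}\quad\text{satisfies}\quad a\,\mu(E)\gtrsim\|r\|_\mu/\ell^2.$$

In this shell, use a dyadic grid of side $t\asymp a^{1/s}$ with $C_0t^s\le a/2$ and $t\le a^{1/s}/(8K)$. Put $u=a^2/\bar v$, so that $u\le\bar v\le1$. The number of bins is at most
$$C(\bar v/t)^d\lesssim\bar v^{\,d-d/(2s)}u^{-d/(2s)}\le u^{-\kappa}\le n^C.\tag{17}$$

Let $w_Q=n\mu(Q)$, and let $\bar r_Q$ be the mean of $r$ on $Q$. Bins that meet $E$ have $\|\bar r_Q\|\ge a/2$. By (17), bins with $w_Q<n^{-C'}$ are negligible for large $C'$. A further dyadic decomposition gives a number $w$ and $R$ *signal bins* that meet $E$ and satisfy
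$$w\le w_Q<2w,\qquad Rwa\gtrsim\lambda n\theta.\tag{18}$$

**Step 2: a consequence of the local lower bound.** If $R'$ bins have $w_Q\ge w'$, then
$$R'w'a\,\min\{1,(R'w'^2u^2)^{-1/4}\}\lesssim n\theta.\tag{19}$$
To see this, choose a point $x_j$ in each of these bins and put $h_j=4Kt\le v(x_j)$. Keep a constant fraction of the points so that the balls $D_j$ are disjoint. Each $\psi_j$ equals $1$ on its bin, so $I_j=n\nu_j\ge w'$.

Let $a'=ca\min\{1,(R'w'^2u^2)^{-1/4}\}$ and $a_j=a'w'/I_j$. For small $c$, we have $a_j\le h_j^s\wedge v_j$ and
$$\sum_jI_j^2a_j^4/v_j^2\le4R'w'^2a'^4/\bar v^2\le1.$$
Lemma 9(b) gives (19).

In particular, by (18), the quantity $X=Rw^2$ satisfies
$$Xu^2\gtrsim\lambda^4.\tag{20}$$

**Step 3: the noise from other bins.** Put $W=w\vee1$. We claim that
$$X':=\sum_Q(w_Q\wedge W)^2\lesssim X^2u^2/\ell^{11}.\tag{21}$$

First suppose that $\kappa>2$, $w<1$ and $u<u_*$. Then $X'\le n$, while (16) and (20) give $X^2u^2\gtrsim\lambda^8/u_*^2=n\ell^{24}$. So (21) holds.

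In all other cases, either $w\ge1$ or $u^{\kappa-2}\ge\Gamma^{-10}$. By dyadic decomposition, $X'\lesssim1+\ell X''$. Here $X''=R'w'^2$ for some $w'\le W$ and some $R'$ bins with $w_Q\ge w'$. If $X''u^2\le1$, then (21) follows from $X^2u^2\gtrsim\lambda^8/u^2$.

If $X''u^2>1$, then (18) and (19) give $X''^3\lesssim(w'/w)^4X^4u^2/\lambda^4$. With (20), this yields
$$\Big(\frac{X^2u^2}{X''}\Big)^3\gtrsim\lambda^4(Xu^2)^2\Big(\frac wW\Big)^4\gtrsim\lambda^{12}\Big(\frac wW\Big)^4.$$
For $w\ge1$, the right side is at least $\ell^{36}$. For $w<1$, (17) and (20) give
$$w^2=X/R\gtrsim\lambda^4u^{\kappa-2}\ge\lambda^4\Gamma^{-10},$$
so the right side is at least of order $(\lambda/\Gamma)^{20}=\ell^{60}$. This proves (21).

**Step 4: a stratum that rejects.** With probability $1-o(1)$, the following three statements hold.

- The sum of $N_Q(N_Q-1)$ over signal bins is at least $cX$. Indeed, by (9) applied to indicator vectors, its mean is of order $X\to\infty$ and its variance is $O(X^{3/2})$.
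- Every signal bin has $N_Q\le CW\ell$. This follows from Chernoff's bound and (17).
- The sum of $N_Q^2$ over all bins with $2\le N_Q\le2CW\ell$ is at most $\ell^{5/2}X'$. This follows from Markov's inequality, since each bin contributes at most $\min\{2w_Q^2,(2CW\ell)^2\}$ in expectation.

There are $O(\ell)$ nonempty strata. By these statements and (21), one of them satisfies
$$S:=\sum_{\mathcal S}N_Q^2\|\bar r_Q\|^2\gtrsim\frac{Xu\bar v}\ell,\qquad\sum_{\mathcal S}N_Q^2\lesssim\frac{X^2u^2}{\ell^{17/2}}.$$
Its indices are $O(\ell)$, so its threshold is at most $C\ell^3\bar v\,Xu\,\ell^{-17/4}=o(S)$. Also $S\to\infty$, by (20) and $u\le\bar v$.

Condition on the bin to which each example belongs. Examples are then independent, and i.i.d. within each bin. By (8), $\mathbb E[\|Y-Z\|^2\mid Z\in Q]\lesssim\bar v+\|\bar r_Q\|$. By (9), the statistic has mean at least $S/2$ and variance at most $C(S\sqrt V+V)$, where
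$$V=\bar v^2\sum_{\mathcal S}N_Q^2+S=o(S^2).$$
Chebyshev's inequality shows that this stratum rejects with probability $1-o(1)$. ∎
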